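# Quasipolyhedral convex functions determined by their face lattices

Claude

*Autonomous unpublished manuscript*

We ask how much of a finite-valued quasipolyhedral function can be recovered from the active index sets of its linear representation, that is, from the face lattice of its epigraph. The function is called rigid if this lattice determines the epigraph, face by face, up to an affine map. For $n\ge 3$, every finite-valued convex function on $\mathbb R^n$ which is not affine along any line is approximated by rigid functions, with an error below any given positive continuous function. If it is strictly convex, it can also be interpolated on any locally finite set. Thus a face lattice can prescribe the behaviour at infinity, as well as transcendental coordinates. For $n=2$, no function whose epigraph has only bounded proper faces is rigid, and the approximation property fails.

**Keywords:** Quasipolyhedral functions; Locally polyhedral systems; Active index sets; Face lattice; Conjugate function; Projective uniqueness.

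**Mathematics Subject Classification 2020:** 52A41; 52B11; 52A27; 90C34.

## 1. Introduction

This paper deals with the information carried by the combinatorics of a linear representation of a convex function $f:\mathbb R^n\to\mathbb R$. We begin with the notions involved.

A convex set is *quasipolyhedral* (boundedly polyhedral in [9]) when each of its non-empty intersections with a polytope is a polytope. Fajardo, López and Puente [7] call $f$ quasipolyhedral when $\operatorname{epi}f$ is such a set. By [7, Proposition 4.2], this happens exactly when we can write
$$f(x)=\sup\{\langle a_t,x\rangle-b_t,\ t\in T\} \tag{1}$$
so that the *active index sets*
$$T(x):=\{t\in T\mid f(x)=\langle a_t,x\rangle-b_t\}$$
are non-empty and have a finite union over every compact set. The associated inequality system is then locally polyhedral in the sense of [3].

The family $\{T(x),\ x\in\mathbb R^n\}$ only records which minorants are active together, and it encodes the face lattice of $\operatorname{epi}f$. In familiar examples it says little about $f$. All the sums $\sum_i f_i(x_i)$ of convex piecewise affine functions with breakpoint set $\mathbb Z$ share one lattice, although some are Lipschitz and others have a finite-valued conjugate. Can the lattice ever determine the growth of $f$, the domain of $f^*$, or $f$ itself?

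For $n\geq3$ it can determine $\operatorname{epi}f$ up to an affine map, and the functions for which it does are dense in a strong sense. Let $h:\mathbb R^n\to\mathbb R$ be convex and not affine along any line, and let $\varepsilon$ be a positive continuous function. Proposition 5.2 gives a quasipolyhedral $f$ with $|f-h|\le\varepsilon$ such that *every closed convex subset of $\mathbb R^{n+1}$ with the face lattice of $\operatorname{epi}f$ is an affine image of $\operatorname{epi}f$*. If $h$ is strictly convex, any locally finite subset of its graph can be included among the vertices.

The closest earlier work that we know concerns polytopes. Richter-Gebert [10] encoded arithmetic in the face lattices of 4-polytopes, using subcomplexes that transmit geometric information. Below [5] showed that the projective shape of an algebraic $d$-polytope can be forced on a face of a $(d+2)$-polytope. Adiprasito and Ziegler [2] constructed infinitely many projectively unique polytopes in each dimension $d\ge69$. Adiprasito and Padrol [1] proved that every algebraic polytope is, projectively, a face of a projectively unique polytope of higher dimension.

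Here the whole unbounded set is determined, affinely and in its own dimension, from dimension four on. Two features have no counterpart for polytopes. The behaviour at infinity is prescribed, and so are arbitrary real coordinates, whereas every polytope has an algebraic realization (see [1]). The idea of transmitting incidences through faces, and the use of von Staudt constructions, are taken from this literature. In our construction the vertices form a sequence of small clusters. Each cluster controls the previous one with increasing accuracy, and rigidity is obtained in the limit.

Section 2 contains the definitions and three lemmas. Section 3 shows how a face lattice can record the position of vertices with respect to hyperplanes, and Section 4 provides suitable configurations of points and hyperplanes. The main result is proved in Section 5. Its consequences for representations and conjugates are given in Section 6, and Section 7 treats functions of two variables.

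## 2. Preliminaries

We follow the notation of [11] and put $d:=n+1$. A *frame* is a set of $d+2$ points in general position in projective $d$-space. An affine function *exposes* a subset $A$ in a finite set $Y$ if it is zero on $A$ and positive on $Y\setminus A$.

Suppose that such a function vanishes at a point $\omega\notin\operatorname{aff}A$. Then an arbitrarily small perturbation of it still exposes $A$ and is positive at $\omega$. We call this operation *tilting*.

By a *set with bounded faces* we mean a $d$-dimensional quasipolyhedral set $P\subsetneq\mathbb R^d$ whose proper faces are polytopes.

**Definition 2.1** A *copy* of a closed convex set $P\subset\mathbb R^d$ is a closed convex set $P'\subset\mathbb R^d$, together with an order isomorphism $F\mapsto F'$ between their face lattices. A finite-valued quasipolyhedral function $f$ is *rigid* if, for every copy of $\operatorname{epi}f$, some affine automorphism of $\mathbb R^d$ maps each face $F$ onto $F'$.

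**Lemma 2.1** *Let $P'$ be a copy of a set $P$ with bounded faces. Then $\dim F'=\dim F$ for every face $F$, the proper faces of $P'$ are polytopes, and both sets are the convex hulls of their vertices.*

*Proof.* Every non-empty face of $P$ belongs to a chain of $d+1$ non-empty faces. Dimensions increase strictly along the image chain, so they are preserved.

A non-empty proper face of $P'$ has finitely many faces, hence it is polyhedral [11, Theorem 19.1]. It has vertices, and each of its edges has two of them, so it is bounded. Finally, both sets are the convex hulls of their boundaries [11, Theorem 18.4]. ■

We shall also use that distinct faces of a convex set have distinct affine hulls, and that three vertices are never collinear.

**Lemma 2.2** *Let $f$ be finite-valued, let $P=\operatorname{epi}f$ be a set with bounded faces, and let $P'$ be a copy of it. If a projective automorphism $\Phi$ maps each vertex $v$ to $v'$, then $\Phi$ is affine and maps each face $F$ onto $F'$.*

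*Proof.* Write $\Phi=A/\lambda$, with $A$ and $\lambda$ affine and $\lambda\ne0$ at the vertices. Let $\ell\ge0$ define a facet $F$ of $P$. There is a non-zero affine function $\ell'$ with $\ell'\circ\Phi=\ell/\lambda$. It vanishes on $F'$, so it has constant sign on the remaining vertices of $P'$. Hence $\lambda$ has constant sign on the vertices outside $F$.

Any two vertices are avoided by some facet, so we may assume that $\lambda>0$ at all the vertices. By Lemma 2.1, $\lambda>0$ on $P$, and $\Phi(F)=F'$ for every face, including $P$.

If $\lambda$ depended on the last coordinate, the image of a vertical half-line in $P$ would converge to a point of the closed set $\Phi(P)$. That point would also be the image of a point at infinity, contradicting injectivity. Thus $\lambda$ is a positive affine function on $\mathbb R^n$, and it is constant. ■

For a strictly convex $\varphi:\mathbb R^m\to\mathbb R$ and an affine function $a$, we write $S(a):=\{x\mid\varphi(x)\le a(x)\}$. The next lemma adapts a standard device for conforming Delaunay triangulations (see [6]).

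**Lemma 2.3** *Let a locally finite graph be embedded in $\mathbb R^m$ with straight edges, each compact set meeting finitely many vertices and edges, and let $r>0$. The graph has a subdivision in which every edge admits an affine function $a$ such that $a=\varphi$ at both ends, $\operatorname{diam}S(a)\le r$, and $S(a)$ contains no other vertex.*

*Proof.* At each vertex $c$, add a small positive constant to a supporting affine function of $\varphi$, obtaining $a_c$. We can make the compact neighbourhoods $S_c:=S(a_c)$ pairwise disjoint, of diameter at most $r$, and disjoint from the edges not incident with $c$.

Subdivide each edge at $c$ at the point $p$ where it leaves $S_c$. Take an affine $\lambda$ with $\lambda(p)=0$ and $\lambda>0$ on $S_c\setminus\{p\}$, scaled so that $a:=a_c-\lambda$ equals $\varphi$ at $c$. The convex set $S(a)$ contains $c$ and meets $\operatorname{bd}S_c$ only at $p$. By strict convexity it does not extend beyond $p$ on the line $cp$. Hence $S(a)\subset\operatorname{int}S_c\cup\{p\}$, and $a$ serves for $[c,p]$.

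The remaining parts of the edges are pairwise disjoint compact segments. Let $[p,q]$ be a short piece of one of them. Let $a_0$ be affine and equal to $\varphi$ at $p$ and $q$, and let $x$ minimize $\varphi-a_0$ on the line $pq$. Some subgradient $u$ of $\varphi-a_0$ at $x$ is orthogonal to this line. With $a:=a_0+\langle u,\cdot-x\rangle$, the function $\varphi-a$ has its global minimum at $x$, so
$$(\varphi-a)(x+2v)\ge(\varphi-a)(x)+[\varphi(x)-2\varphi(x+v)+\varphi(x+2v)].$$
On the given segment, the first term tends uniformly to zero with $\|p-q\|$. For fixed $\|v\|>0$, the bracket has a positive lower bound. Thus $\operatorname{diam}S(a)\to0$ uniformly. Since $S(a)$ meets the line $pq$ exactly in $[p,q]$, a fine enough subdivision of each segment works. ■

## 3. Hyperplanes recorded by a face lattice

In Sections 3–5 we assume $d\geq4$. In this section we fix a point $\omega\in\mathbb R^d$ and two open convex cones $\mathcal A,\mathcal B$ of affine functions.

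**Definition 3.1** A *skeleton* consists of disjoint finite sets $X,W,V$, with union $Y$, a finite family $\mathcal H$ of hyperplanes missing $\omega$, and a tree $\Gamma_H$ for each $H\in\mathcal H$. The leaves of $\Gamma_H$ lie in $X\cup W$. Its inner vertices, at least three, lie in $V\cap H$, and each point of $V$ belongs to exactly one tree. We require:

- **(S1)** Each $p\in W\cup V$ is exposed in $Y$ by some $\tau_p\in\mathcal B$ with $\tau_p(\omega)=0$.
- **(S2)** The pair of ends of each edge $e$ is exposed in $Y$ by some $g_e\in\mathcal A\cup\mathcal B$ with $g_e(\omega)>0$.
- **(S3)** If $e=\{p,u\}$ is an edge of $\Gamma_H$ and $u\notin H$, there is $z\in H$ with $g_e(z)<0$, $\tau_p(z)>0$, and $g_{\tilde e}(z)>0$ for all the other edges $\tilde e$ at $p$.

**Definition 3.2** Let $Z$ be a finite set and $\mathcal L$ a finite family of affine functions, non-negative on $Z$. A set $P$ with bounded faces *respects* $(Z,\mathcal L)$ if the points of $Z$ are vertices of $P$ and the functions in $\mathcal L$ are positive at all its other vertices.

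**Proposition 3.1** *Given a skeleton and a neighbourhood $N$ of $W\cup V$, there are a finite set $X^+$, with $W\subset X^+\subset N$, and a finite family $\mathcal L\subset\mathcal A\cup\mathcal B$ of functions non-negative on $X\cup X^+$ and positive at $\omega$, with the following properties.*

*(i) Each point of $X^+$ is exposed in $X\cup X^+$ by a function of $\mathcal B$ vanishing at $\omega$, and also by a function of $\mathcal L$.*

*(ii) Let $P$ respect $(X\cup X^+,\mathcal L)$ and let $P'$ be a copy of $P$. For each $H\in\mathcal H$ there is a hyperplane $H'$ such that, for all leaves $u,\tilde u$ of $\Gamma_H$, we have $u\in H$ if and only if $u'\in H'$, and $H$ strictly separates $u,\tilde u$ if and only if $H'$ strictly separates $u',\tilde u'$.*

*Proof.* Fix small disjoint neighbourhoods of the points of $Y$, and neighbourhoods of the functions $\tau_p,g_e$, on which the strict inequalities and the memberships in (S1)–(S3) persist. All the perturbations below are taken inside them.

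*Step 1. A cone at each inner vertex.* If $e$ joins two inner vertices of $\Gamma_H$, replace $g_e$ by two nearby functions which vanish on $e$ and have linearly independent restrictions to $H$. This is possible since $d-2\ge2$.

For each inner vertex $p$, choose $d-1$ functions near $\tau_p$, zero at $p$ and positive at $\omega$, whose restrictions to $H$ are linearly independent and have mean $\tau_p|_H$. Denote their mean by $\bar\tau_p$. Let $\mathcal G_p$ consist of these $d-1$ functions and those of the edges at $p$, and put
$$C_p:=\{z\in H\mid g(z)\ge0\text{ for all }g\in\mathcal G_p\}.$$
This is a pointed cone with apex $p$, and $\bar\tau_p>0$ on $C_p\setminus\{p\}$. It has dimension $d-1$, because the barycentre of the inner vertices of $\Gamma_H$ satisfies all the inequalities strictly.

Each edge function is irredundant, and so defines a facet of $C_p$. For an edge leaving $H$ this follows from (S3). For an edge in $H$, look at its other end: only the functions of that edge vanish there, and their restrictions to $H$ are linearly independent.

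*Step 2. Two truncations.* Let $\ell_p:=\bar\tau_p-\varepsilon_0$. The set $F_p:=C_p\cap\{\ell_p=0\}$ is a $(d-2)$-polytope. For each of its vertices $q$, put
$$\ell_q:=\ell_p+\varepsilon_1\sum_{g\in\mathcal G_p,\ g(q)=0}g-\varepsilon_2 ,$$
where the positive numbers $\varepsilon_0,\varepsilon_1,\varepsilon_2$ are chosen small, in this order. The inequality $\ell_q\ge0$ cuts a small neighbourhood of $q$ off $C_p\cap\{\ell_p\ge0\}$, creating a bounded facet $F_q$.

Let $R_p$ be the polyhedron left after all these cuts, and let $X_p$ be its vertex set. It is close to $p$, and each of its points lies in some $F_q$. Define
$$X^+:=W\cup\bigcup_{p\in V}X_p.$$
Put in $\mathcal L$ the families $\mathcal G_p$ and the functions $\ell_p,\ell_q$. They are non-negative on $X\cup X^+$ and positive at $\omega$.

A point $z\in X_p\cap F_q$ is exposed in $X_p$ by $\ell_q$ plus a small multiple of the sum of the defining functions of $R_p$ that vanish at $z$. Adding a small multiple of an equation of $H$, we make this function vanish at $\omega$. It is near $\tau_p$, so it belongs to $\mathcal B$ and exposes $z$ in $X\cup X^+$. For $z\in W$ we use $\tau_z$. Tilting these functions and adding the results to $\mathcal L$, we obtain (i).

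*Step 3. The hyperplane $H'$.* If a facet $F$ of $R_p$ is defined by $\ell$, put $\widehat F:=P\cap H\cap\{\ell=0\}$. All the vertices of the face $P\cap\{\ell=0\}$ lie in $H$, unless $\ell$ belongs to an edge ending at a leaf $u\notin H$. In that case the face is a pyramid with base $\widehat F$ and apex $u$. So $\widehat F$ is always a face of $P$, and it contains the vertices of $F$. We call these faces *plates*.

Let $q$ be a vertex of $F_p$, and $G$ a facet of $C_p$ containing $q$. The facets of $R_p$ coming from $G,F_p,F_q$ meet pairwise in three distinct bounded faces of dimension $d-3$. Here we use $d-3\ge1$, so that $G\cap F_p$ survives the truncation of its vertices. The three plates therefore have dimension $d-2$ and meet pairwise in distinct $(d-3)$-faces.

By Lemma 2.1, the same holds for their images in $P'$. Two of the images span a hyperplane. It contains two distinct facets of the third image, and hence all of it.

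The vertex–facet incidence graph of $F_p$ is connected, and two incidences with a common member give triples with two common plates. Thus all the plates at $p$ have their images in one hyperplane. Adjacent inner vertices share the two plates defined by the functions of their edge, so this hyperplane $H'$ is the same along $\Gamma_H$. A leaf $u\in H$ lies in a plate, whence $u'\in H'$.

*Step 4. The sides of $H'$.* If $H'$ contains a facet $G'$ of $P'$, then $G'=P'\cap H'$ contains the images of all the plates. So $G$ contains the plates, which span $H$, and $G\subset H$. Symmetrically, $G\subset H$ implies $G'\subset H'$. Applied to the pyramid with apex $u\notin H$, which is a facet, this gives $u'\notin H'$.

If $H$ and $H'$ contain facets, neither strictly separates two vertices. Assume that they do not, and let two plates meet in a $(d-3)$-face $E$. Modulo $\operatorname{aff}E$, the $(d-2)$-faces containing $E$ become rays. The facets containing $E$ become a cycle of plane sectors, each with all the other rays strictly on one side. These are the edges and facets of a pointed three-dimensional cone.

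The two plates divide this cycle into two arcs, which lie on opposite sides of $H$. The same description applies to $E'$ and $H'$. Hence two facets containing $E$ are on the same side of $H$ if and only if their images are on the same side of $H'$.

By Step 3, any two plates of $\Gamma_H$ are joined by a chain of plates in which consecutive ones meet in dimension $d-3$. The equivalence thus extends to any two facets containing plates, and in particular to the pyramids with apices $u,\tilde u\notin H$. ■

## 4. Configurations on a parabolic cylinder

Put $m:=d-2\ge2$ and use coordinates $(y,s,t)\in\mathbb R^m\times\mathbb R\times\mathbb R$. We call $y$ the *base* of the point. In this section $\omega$ is the point at infinity of the $t$-axis. For a fixed $\eta>0$, let
$$U:=\{(y,s,t)\mid s=\|y\|^2,\ s<t<\eta^2\}.$$
A hyperplane $H$ is *transversal* if its projective closure misses $\omega$. It then has an equation $\lambda_H:=t-\langle a,y\rangle-bs-c=0$, and we write
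$$H(y):=\langle a,y\rangle+b\|y\|^2+c,\qquad D_H:=\{y\mid\|y\|^2<H(y)<\eta^2\}.$$

The bounded open set $D_H$ is connected. Indeed, stereographic projection identifies it with an intersection of two open caps of the $m$-sphere. If the complementary closed caps have a common point, projection from that point makes both open caps convex. Otherwise we have a sphere of dimension at least two with at most two disjoint closed caps removed.

**Definition 4.1** A *scheme* consists of a finite set $W\subset U$ with distinct bases, a finite family $\mathcal H$ of transversal hyperplanes, and sets $W_H\subset W$ of at least two points with bases in $D_H$, said to be *marked* for $H$.

A *model* of the scheme consists of distinct points $w'$, no three collinear, and hyperplanes $H'$ of projective $d$-space, such that:

- For $w\in W_H$, we have $w\in H$ if and only if $w'\in H'$.
- Two points of $(W_H\cap W_G)\setminus(H\cup G)$ lie in the same component of the projective complement of $H\cup G$ if and only if their images do so for $H'\cup G'$.

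**Lemma 4.1** *Let $Z\subset U$ be finite, with distinct bases lying outside a finite set $\Theta$, and let $\kappa>0$. There is a scheme, with all its bases outside $\Theta$, such that $W$ contains $Z$ and a frame, and every model admits a projective automorphism $\Phi$ with $\|\Phi(z')-z\|<\kappa$ for all $z\in Z$.*

*Proof.* We start from $Z$. Every point added below can be chosen with a base that is new and outside $\Theta$, and we always do so.

Choose rational points $p_0,\dots,p_{d+1}$ with $s=\|y\|^2<\eta^2/4$ which, together with $\omega$, are in general position. Replace their coordinates $t$ by $t_0+\rho t$, where $t_0\in(\eta^2/4,\eta^2)$ and $\rho>0$ are rational. For small $\rho$ the points lie in $U$, and all their bases lie in $D_H$ for each hyperplane $H$ spanned by $d$ of them.

Include these hyperplanes in $\mathcal H$, with all the $p_i$ marked. In any model the $p_i'$ form a frame, so we may normalize the model by $p_i'=p_i$. Call an element of the scheme *fixed* if it equals its image in every normalized model. The hyperplanes just included are fixed, and fixed elements remain so when the scheme is enlarged.

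*Step 1. Planes through the line $L=p_0p_1$.* Call a transversal hyperplane containing $L$ *attainable* if it can always be made fixed by a finite enlargement of the scheme. Call a two-dimensional plane containing $L$ attainable if it is an intersection of attainable hyperplanes.

A transversal hyperplane $H$ spanned by attainable planes $\Pi_j$ is attainable. Indeed, $\Pi_j$ misses $\omega$ and meets $U$ in a curve through $p_0$. Choose a new point $w_j$ on this curve. Make the hyperplanes defining $\Pi_j$ fixed, mark $w_j$ for them, and mark $p_0,p_1,w_j$ for $H$. Then $w_j'\in\Pi_j\setminus L$, so $\Pi_j\subset H'$ for all $j$, and $H'=H$.

The planes through $L$ form an $m$-dimensional projective space $Q$, in which $p_2,\dots,p_{d+1}$ give a frame. Represent it by rational vectors $f_0,\dots,f_{m+1}$ with sum zero, and write points as $\sum c_if_i$. The image $\bar\omega$ of $\omega$ has distinct coefficients, by general position. Number the vectors so that its coefficient $c_0$ is the least and $c_{m+1}$ is the greatest, and use the affine coordinates
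$$x_i=\frac{c_i-c_0}{c_{m+1}-c_0},\qquad i=1,\dots,m.$$
The coordinates of $\bar\omega$ are distinct and belong to $(0,1)$. The hyperplanes spanned by the frame are $x_i=0$, $x_i=1$, $x_i=x_j$ and the one at infinity, and they are attainable.

The unit points $e_j$, and the points at infinity of the axes and of the main diagonal, are therefore attainable. Suitable subsets of them span the hyperplanes $x_j-x_i=1$, which miss $\bar\omega$ and so are attainable. If $k\in\mathbb Z$ and $x_i=k$ is attainable, so are the points $ke_i+(k\pm1)e_j$ for $j\ne i$, and then the hyperplanes $x_j=k\pm1$. By induction all the integer points are attainable. So is every rational hyperplane which contains an integer point and misses $\bar\omega$.

Every rational point $\zeta\ne\bar\omega$ of $Q$ is an intersection of such hyperplanes. To exclude another point $\tilde\zeta$, join $\zeta$ to an integer point outside the lines $\zeta\bar\omega$ and $\zeta\tilde\zeta$, and extend the resulting line to a rational hyperplane missing $\bar\omega$ and $\tilde\zeta$. Thus all the rational planes through $L$ that miss $\omega$ are attainable. The same holds for the line $p_2p_3$.

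*Step 2. Rational points and hyperplanes.* A rational point $u\in U\setminus\operatorname{aff}\{p_0,\dots,p_3\}$ with a new base is the intersection of the planes $p_0p_1u$ and $p_2p_3u$. These miss $\omega$, since a paraboloid has no three collinear points. So $u$ can be made fixed.

A rational transversal hyperplane meeting $U$ is spanned by such points, unless $d=4$ and it is $\operatorname{aff}\{p_0,\dots,p_3\}$, which is already fixed. Hence it can be made fixed too.

*Step 3. The points of $Z$.* Let $z\in Z$. Take independent rational linear forms $l_1,\dots,l_d$, each with coefficient $1$ in $t$. Choose $u$ as in Step 2, close to $z$ and with $l_i(u)\ne l_i(z)$ for all $i$. Choose rational numbers $c_i^-<l_i(z)<c_i^+$ so close together that $l_i(u)\notin[c_i^-,c_i^+]$, and that both $u$ and $z$ can be marked for the hyperplanes $l_i=c_i^\pm$.

Make $u$ and these hyperplanes fixed, and mark both points. In a normalized model, the second condition of Definition 4.1 gives $c_i^-<l_i(z')<c_i^+$ for every $i$. This confines $z'$ to an arbitrarily small neighbourhood of $z$. ■

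We now join the marked points by trees. A *tip* is a point $(c,\|c\|^2,\|c\|^2)$ with $\|c\|<\eta$.

**Lemma 4.2** *Consider a scheme and finitely many tips whose bases differ from those of $W$, each assigned to one hyperplane of $\mathcal H$ containing it. For every $\gamma_0>0$ there are a finite set $V\subset\operatorname{cl}U\setminus W$, containing the tips, and trees $\Gamma_H$ such that:*

*(i) The points of $W\cup V$ have distinct bases, and each point of $V$ belongs to exactly one tree. The leaves of $\Gamma_H$ are the points of $W_H$ and the tips assigned to $H$. Its other vertices, at least three, lie in $V\cap H$.*

*(ii) The pair of ends of each edge of $\Gamma_H$ is exposed in $W\cup V$ by a function*
$$s-2\langle c,y\rangle+\|c\|^2-r^2+\gamma\lambda_H, \tag{2}$$
*where $\|c\|\le2\eta$, $0<r\le\eta$ and $0\le\gamma\le\gamma_0$. Moreover, $\gamma=0$ for all the edges at a neighbour of a leaf.*

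*Proof.* The function $H(y)-\|y\|^2$ vanishes at the base of a tip assigned to $H$. It is positive somewhere, and its Hessian is a multiple of the identity. So an open cone of directions leads from that base into $D_H$.

As $D_H$ is connected and $m\geq2$, we can draw a polygonal tree whose leaves are the required bases, which otherwise lies in $D_H$, and which avoids all the other given bases. Subdivide these trees and move their non-leaf vertices into general position. Apart from common leaves, different trees then meet only at finitely many crossings, which occur only if $m=2$. Each crossing $c$ is interior to exactly two segments, belonging to hyperplanes $H,G$ with $H(c)\neq G(c)$.

Suppose that $H(c)<G(c)$. Take a small ball of centre $c$ and radius $R$ which meets only these two segments and contains no vertex or given base. We may assume that these balls are disjoint, and that $G(y)-H(y)\ge\rho>0$ on the ball at $c$.

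Remove from the segment of $H$ the open piece of radius $r<R$ about $c$, and consider (2) with $\gamma=r$. On $\operatorname{cl}U$ it equals $\|y-c\|^2-r^2+r\lambda_H$. Therefore:

- on $H$, over the rest of its segment, it is positive except over the two ends of the removed piece, where it vanishes;
- on $G$, over the ball, it is at least $r\rho-r^2$;
- over the complement of the ball it is at least $R^2-r^2-r\max_{\operatorname{cl}U}|\lambda_H|$.

The last two bounds are positive for small $r$.

After these removals we have an embedded graph, to which we add any unused bases of $W$ as isolated vertices. Divide each edge into four, and apply Lemma 2.3 with $\varphi=\|\cdot\|^2$ and diameter bound $\eta$. The sets $S(a)$ are balls, so we obtain functions (2) with $\gamma=0$.

Restore each removed piece as a single edge. Lift the bases of $W$ to $W$, and every other vertex $y$ of the tree of $H$ to $(y,\|y\|^2,H(y))$. The resulting trees satisfy (i) and (ii). ■

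## 5. Rigid quasipolyhedral functions

The next result is the inductive step. It creates, near a point $o$, a cluster which controls a given set $X$ and which can in turn be controlled from a further point $\omega$.

**Proposition 5.1** *Let $X\subset\mathbb R^d$ be finite and non-empty, let $o\ne\omega$, and let $\mathcal A,\mathcal B$ be open convex cones of affine functions. Assume that:*

*(a) the functions in $\mathcal A$ are positive at $\omega$, and those in $\mathcal B$ are positive on $X$;*

*(b) some $\beta\in\mathcal B$ vanishes at $o$ and $\omega$, and each $v\in X$ is exposed in $X$ by a function of $\mathcal A$ vanishing at $o$.*

*Let $N$ be a neighbourhood of $o$ and let $\kappa>0$. Then there are a finite set $X^+\subset N$, containing $o$ and a frame, and a finite family $\mathcal L\subset\mathcal A\cup\mathcal B$, non-negative on $X\cup X^+$ and positive at $\omega$, which satisfy Proposition 3.1(i). Moreover, for every copy of a set respecting $(X\cup X^+,\mathcal L)$:*

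*(c) some projective automorphism $\Phi$ satisfies $\|\Phi(v')-v\|<\kappa$ on $X$;*

*(d) for each $\kappa_0>0$ there is $\kappa_1>0$, independent of the set and its copy, such that any projective automorphism with $\|\Phi(z')-z\|<\kappa_1$ on $X^+$ satisfies $\|\Phi(v')-v\|<\kappa_0$ on $X$.*

*Proof. Step 1. Coordinates.* Complete $\beta$ with $\xi=(\xi_1,\dots,\xi_m)$ to a basis of the affine functions vanishing at $o$ and $\omega$. Let $\alpha$ be affine with $\alpha(o)=0$ and $\alpha(\omega)=1$, and put $w:=1-\alpha$. Choose $\eta>0$ such that
$$\beta-2\langle c,\xi\rangle+\rho w\in\mathcal B\quad\text{whenever }\|c\|\le2\eta,\ |\rho|\le4\eta^2. \tag{3}$$
After scaling, the function exposing $v\in X$ has the form $\alpha+b_v\beta+\langle a_v,\xi\rangle$. Take $M>0$ with $\|a_v\|<2\eta(M+b_v)$ for all $v$. For $\|c\|<\eta$ and $0\le\delta<1$, define
$$\tau_c:=\beta-2\langle c,\xi\rangle+\delta\|c\|^2w,\qquad g_{v,c}:=\alpha-M\beta+\tfrac12\delta M\eta^2w+\mu\tau_c.$$
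Here $\mu$ is determined by $g_{v,c}(v)=0$, since $\tau_c(v)>0$ by (3).

For $\delta=0$ and $c=-a_v/(2(M+b_v))$, we get $\mu=M+b_v>0$ and recover the function exposing $v$. By continuity, we can choose points $c_{v,1},\dots,c_{v,d}$ for each $v$, all distinct and non-zero, with the following property. For all small $\delta>0$, the corresponding functions $g_{v,c}$ belong to $\mathcal A$, expose $v$ in $X$, and have $\mu>0$.

Introduce the projective coordinates
$$y=\frac{\xi}{\delta w},\qquad s=\frac{\beta}{\delta w},\qquad t=\frac{\alpha}{\delta Mw}+\frac{\eta^2}{2}.$$
They send $\omega$ to the point at infinity of the $t$-axis, and $o$ to a point of $U$ with base $0$. We regard $U$ as a subset of the original space, and take $\delta$ so small that $\operatorname{cl}U\subset\operatorname{int}N\cap\{w>0\}$.

Multiplication by $\delta w$ turns an affine function of $(y,s,t)$ into an affine function on the original space, with the same sign on $\operatorname{cl}U$. On this set,
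$$\tau_c=\delta w\|y-c\|^2,\qquad g_{v,c}=\delta w\,[M(t-s)+\mu\|y-c\|^2]. \tag{4}$$
Thus $g_{v,c_{v,i}}$ is non-negative on $\operatorname{cl}U$, and vanishes there only at the tip $p_{v,i}$ with base $c_{v,i}$. Also, $X\cap\operatorname{cl}U=\emptyset$, because every point of $\operatorname{cl}U$ is a zero of a function in (3).

*Step 2. Hyperplanes through $v$.* The line $vp_{v,i}$ misses $\omega$, since $g_{v,c_{v,i}}(\omega)>0$. Let $E_i$ be the $(d-1)$-dimensional space of affine functions vanishing on this line. The equations of the transversal hyperplanes meeting $U$ form an open subset of $E_i$. It is non-empty, because $U$ is not contained in the plane through $v,p_{v,i},\omega$.

By (4), $E_1\ne E_d$. We can therefore choose linearly independent equations, one from each of these $d$ open sets, by taking the first outside $E_d$ and each later one outside the span of its predecessors. The resulting hyperplanes $H_{v,i}$ meet exactly at $v$.

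Choose sets $B_{v,i}\subset H_{v,i}\cap U$ of $d$ affinely independent points. We take all their bases distinct, non-zero, and outside the set $\Theta$ of the $c_{v,i}$. Under small displacements of these points, the hyperplanes they span still meet in a single point, which depends continuously on them.

Apply Lemma 4.1 to $Z:=\{o\}\cup\bigcup B_{v,i}$ and $\Theta$, with a tolerance so small that these intersection points move by less than $\kappa$. Add each $H_{v,i}$ to the scheme, mark $B_{v,i}$ for it, and assign to it the tip $p_{v,i}$.

*Step 3. The skeleton.* Apply Lemma 4.2, and attach the edge $\{v,p_{v,i}\}$ to the tree of $H_{v,i}$. We check Definition 3.1.

The functions $\tau_c$ give (S1). The functions $g_{v,c_{v,i}}$ give (S2) for the attached edges. For the other edges use (2), multiplied by $\delta w$. These functions belong to $\mathcal B$ by (3), if $\gamma_0$ is small. They are positive at $\omega$ when $\gamma>0$, and we tilt them when $\gamma=0$.

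For (S3), let $u\notin H$ be a leaf, necessarily a marked point, and let $p$ be its neighbour. Before tilting, the signs on $U$ of $\tau_p$ and of the edge functions at $p$ depend only on the base. Take $z\in H\cap U$ with base slightly displaced from that of $u$ towards that of $p$. It satisfies the strict inequalities in (S3), and these survive a small tilt.

Proposition 3.1 now provides $X^+$ and $\mathcal L$. By its part (ii), every copy yields a model of the scheme, and $H_{v,i}'$ contains both $v'$ and the image of $B_{v,i}$. The continuity noted in Step 2 gives (d), and together with Lemma 4.1 it gives (c). ■

We can now prove the main result.

**Proposition 5.2** *Let $n\ge3$, let $h:\mathbb R^n\to\mathbb R$ be convex and not affine along any line, and let $\varepsilon:\mathbb R^n\to(0,+\infty)$ be continuous. There is a rigid quasipolyhedral function $f$, whose epigraph has only bounded proper faces, such that*
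$$|f(x)-h(x)|\le\varepsilon(x)\quad\text{for all }x\in\mathbb R^n.$$
*If $h$ is strictly convex and $\Lambda\subset\mathbb R^n$ is locally finite, we can also require that $(x,h(x))$ be a vertex of $\operatorname{epi}f$ for every $x\in\Lambda$.*

*Proof. Step 1. Preparation.* By [11, Corollaries 13.4.2 and 14.2.2], $h$ is the sum of a linear function and a convex function with compact sublevel sets. Azagra [4, Theorem 5] proved that such a function can be approximated, within any positive continuous function, by strongly convex real analytic functions. Fix a strictly convex $\varphi$ with $|\varphi-h|\le\varepsilon/2$. We take $\varphi=h$ if $h$ is strictly convex, and $\Lambda=\emptyset$ otherwise.

The function
$$\Delta(x):=\min_{\|u\|=1}\{\varphi(x)-2\varphi(x+u)+\varphi(x+2u)\}$$
is positive and continuous. If $S(a)$ is non-empty and at distance greater than $2$ from $x$, then
$$a(x)\le\varphi(x)-\Delta(x). \tag{5}$$
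Indeed, let the unit vector $u$ point from $x$ towards $S(a)$. Convexity gives $(\varphi-a)(x+u)\ge(\varphi-a)(x+2u)>0$, and (5) follows.

Choose a continuous $\theta$ with $0<\theta\le\varepsilon/2$ and $4\theta(x)<\min_{\|z-x\|\le2}\Delta(z)$. A function within $\theta$ of $\varphi$ is then affine on no segment of length $2$. The convex function
$$\psi(x):=\sup\{\varphi(z)+\langle u,x-z\rangle-\theta(z)\mid z\in\mathbb R^n,\ u\in\partial\varphi(z)\}$$
satisfies $\varphi-\theta\le\psi<\varphi$. The strict inequality comes from (5) for $\|z-x\|>2$, and from the positivity of $\theta$ for $\|z-x\|\le2$.

Cover $\mathbb R^n$ by a locally finite family of simplices, on each of which the affine interpolant of $\varphi$ is at most $\varphi+\theta$. Add their vertices to $\Lambda$.

*Step 2. A path.* Enumerate $\Lambda$ by non-decreasing norm, and join consecutive points by polygonal arcs which eventually avoid each ball. Since $n\ge3$, intermediate vertices in general position make the resulting infinite path simple.

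Subdivide it by Lemma 2.3, with diameter bound $1$. Let $x_1,x_2,\dots$ be its consecutive vertices, and let $a_k$ be the function of $[x_k,x_{k+1}]$. Put
$$o_k:=(x_k,\varphi(x_k)),\qquad \ell_k(x,\zeta):=\zeta-a_k(x).$$

There are disjoint closed balls $N_j\subset\operatorname{epi}\psi$, centred at $o_j$ and of radius at most $1$, such that $\ell_k>0$ on $N_j$ whenever $j\notin\{k,k+1\}$. For each $j$, inequality (5) handles all but finitely many $k$, and $\ell_k(o_j)>0$ handles the rest.

Let $\mathcal B_k$ be the interior of the cone of affine functions that are positive on $\bigcup_{j\notin\{k,k+1\}}N_j$. The set $\operatorname{epi}\varphi\cap\{\ell_k\le0\}$ is non-empty and compact, so $\ell_k$ grows at least linearly on $\operatorname{epi}\varphi$. It is therefore bounded below by a positive multiple of $1+\|\cdot\|$ on that union of balls, and $\ell_k\in\mathcal B_k$.

*Step 3. The clusters.* Put $X_1:=\{o_1\}$. Let $\mathcal L_1$ consist of one function of $\mathcal B_1$ which is zero at $o_1$ and positive at $o_2$. Given $X_k\subset N_k$ and $\mathcal L_k$, apply Proposition 5.1 with
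$$X=X_k,\quad o=o_{k+1},\quad\omega=o_{k+2},\quad\mathcal A=\mathcal B_k,\quad\mathcal B=\mathcal B_{k+1}.$$
Take $N\subset N_{k+1}$ so small that the functions in $\mathcal L_k$ are positive on it, and call the result $(X_{k+1},\mathcal L_{k+1})$.

Hypothesis (a) holds by the definition of the cones. For (b) take $\beta=\ell_{k+1}$. The exposing functions are $\ell_1$ when $k=1$, and those of Proposition 3.1(i) afterwards.

Using (d) for the preceding steps, choose the tolerance $\kappa$ at step $k$ so small that an error below $\kappa$ on $X_k$ implies an error below $1/k$ on $X_1\cup\dots\cup X_k$. By construction, the functions in $\mathcal L_{k+1}$ are positive on every $X_j$ with $j\notin\{k,k+1\}$.

*Step 4. The function.* Let $X_\infty:=\bigcup_kX_k$, and let $P$ be the closed convex hull of the upward vertical half-lines starting at its points. Since $X_\infty\subset\operatorname{epi}\psi$ and $o_k\in X_k$, we have $P=\operatorname{epi}f$ for a convex function with
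$$\psi\le f\le\varphi+\theta.$$
Hence $|f-h|\le\varepsilon$. Each proper face of $P$ is compact, with a projection of diameter at most $2$.

Every extreme point of $P$ lies in $X_\infty$. For an exposed point, the small sublevel sets in $P$ of an exposing function shrink to it, and each meets the closed set $X_\infty$. The general case follows from Straszewicz's theorem [11, Theorem 18.6].

Over a compact set $C\subset\mathbb R^n$, the set $P$ therefore coincides with the polyhedron generated by the vertical direction and the finitely many points of $X_\infty$ whose projections are within distance $2$ of $C$. So $f$ is quasipolyhedral, and $P$ is a set with bounded faces.

By Lemma 2.1, $P=\operatorname{conv}X_\infty$. The exposing functions in the families $\mathcal L_k$ show that all the points of $X_\infty$ are vertices. In particular, the points over $\Lambda$ are vertices, and $P$ respects every pair $(X_k\cup X_{k+1},\mathcal L_{k+1})$.

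*Step 5. Rigidity.* Let $P'$ be a copy of $P$. By (c) and the choice of tolerances, there are projective automorphisms $\Phi_k$ with $\Phi_k(v')\to v$ for every vertex $v$.

The set $X_2$ contains a frame. Since general position is an open condition, its image in $P'$ is also a frame. A projective automorphism depends continuously on its values on a frame, so the $\Phi_k$ converge to a projective automorphism $\Phi$. Then $\Phi(v')=v$ for every vertex, and Lemma 2.2, applied to $\Phi^{-1}$, shows that $f$ is rigid. ■

## 6. Active index sets and conjugate of a rigid function

Recall that a finite-valued convex function is *co-finite* if the recession cone of its epigraph is the vertical half-line or, equivalently, if its conjugate is finite-valued.

**Corollary 6.1** *Let $f$ be rigid. Suppose that $f$ and $g:\mathbb R^n\to\mathbb R$ have representations as in (1), with the same index set, whose active index sets are non-empty and have a finite union over each compact set. If the two families of active index sets coincide, then $\operatorname{epi}g$ is an affine image of $\operatorname{epi}f$. If $f$ is also co-finite, then*
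$$g(x)=c\,f(Ax+b)+\langle u,x\rangle+e,$$
*with $c>0$ and $A$ invertible.*

*Proof.* Near $(x,f(x))$, the epigraph is defined by the finitely many inequalities indexed by $T(x)$. So the smallest face containing this point is obtained by turning them into equations. This identifies the non-empty proper faces with the active index sets, reversing inclusions. The same holds for $g$, whence $\operatorname{epi}g$ is a copy of $\operatorname{epi}f$.

In the co-finite case, the linear part of the affine map sends the vertical half-line onto $0^+(\operatorname{epi}g)$, which contains that half-line. It thus preserves the upward vertical direction, and the formula follows. ■

**Corollary 6.2** *Let $n\geq3$, let $h:\mathbb R^n\to\mathbb R$ be convex and not affine along any line, and let $\varepsilon>0$. There is a rigid $f$ such that $\operatorname{dom}f^*=\operatorname{dom}h^*$ and $|f^*-h^*|\le\varepsilon$ on this set. Every copy of $\operatorname{epi}f$ has a recession cone linearly isomorphic to $\operatorname{epi}(h0^+)$.*

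*Proof.* Take a rigid $f$ with $h-\varepsilon\le f\le h+\varepsilon$. Conjugation gives $h^*-\varepsilon\le f^*\le h^*+\varepsilon$, and the same bounds give $f0^+=h0^+$. ■

**Example 6.1** For $n\ge3$ and $h(x)=\|x\|$ we obtain a face lattice all of whose realizations have a recession cone linearly isomorphic to a circular cone. For $h(x)=\|x\|^2$ we obtain one that forces every finite-valued function realizing it to be co-finite, with quadratic growth.

**Corollary 6.3** *For $n\geq3$ there are $2^{\aleph_0}$ non-isomorphic face lattices of rigid co-finite functions on $\mathbb R^n$. For every countable field $K\subset\mathbb R$, one of them has no realization in $\mathbb R^{n+1}$ with all its vertices in $K^{n+1}$.*

*Proof.* Given $\rho\in\mathbb R$, apply Proposition 5.2 with $h=\|\cdot\|^2$, $\varepsilon=1$ and $\Lambda=\mathbb Z^n\cup\{(\rho,0,\dots,0)\}$.

Consider the field generated by the barycentric coordinates of the vertices with respect to all the affine bases formed by vertices. It is countable and contains $\rho$. By rigidity, it depends only on the face lattice. Taking $\rho\notin K$ proves the second assertion.

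These countable fields cover $\mathbb R$, so there are at least $2^{\aleph_0}$ lattices. As the lattices are countable, there are no more. ■

## 7. Functions of two variables

We shall use two known results.

The first is Maxwell's correspondence (see [10]). Consider a locally finite edge-to-edge tiling of $\mathbb R^2$ by convex polygons. It consists of the maximal domains of affinity of a convex function if and only if there are positive edge weights with
$$\sum_{w\sim v}c_{vw}(v-w)=0\quad\text{at every vertex }v. \tag{6}$$
The number $c_{vw}\|v-w\|$ is the size of the jump of the gradient across the edge. Condition (6) says that the jumps add up to zero around each vertex, so that they can be integrated over the plane.

The second is Floater's version [8] of Tutte's theorem [12]. Triangulate a convex polygon, with its corners as the only boundary vertices. Suppose that a piecewise affine map fixes the boundary, and sends each interior vertex to a convex combination, with positive coefficients, of the images of its neighbours. Then the map is one-to-one, and so preserves the orientation of the triangles.

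**Proposition 7.1** *If $f:\mathbb R^2\to\mathbb R$ is quasipolyhedral and all the proper faces of $\operatorname{epi}f$ are bounded, then $f$ is not rigid.*

*Proof.* Consider the tiling and the weights of $f$, in coordinates where some edge $ab$ has $b-a=(1,0)$.

Cut the tiling along a large generic circle of radius $R$. Take the crossings with the edges as boundary vertices, and replace the arcs between them by chords. Rescale the weights of the shortened edges so that (6) still holds at the interior vertices.

Let $g_R$ vanish at the boundary vertices and satisfy, at the interior ones,
$$\sum_{w\sim v}c_{vw}\,(g_R(v)-g_R(w))=\mathbf 1_{\{v=b\}}-\mathbf 1_{\{v=a\}}. \tag{7}$$
Put $\rho_R:=g_R(b)-g_R(a)$. Multiplying (7) by $g_R(v)$ and summing gives $\rho_R\ge c_{ab}\rho_R^2$. If the boundary vertices are merged into one, (7) also holds there, by summation. The maximum principle yields $g_R(a)\le g_R\le g_R(b)$, and hence
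$$|g_R|\le\rho_R\le1/c_{ab}.$$

Let $0\le t\le t_0:=c_{ab}/2$. The points $v-(tg_R(v),0)$ satisfy (6) at the interior vertices, once $c_{ab}$ is increased by $t/(1-t\rho_R)$.

Take three vertices of a tile inside the circle, in counterclockwise order, and triangulate the tiles so that they form a triangle. Give the new edges positive weights tending to zero and apply Floater's theorem. In the limit, the three displaced points have non-negative signed area.

Along a subsequence, $g_R$ converges pointwise to a bounded solution $g$ of (7) on the whole graph. Put $\Psi_t(v):=v-(tg(v),0)$. The signed area of each displaced triple is affine in $t$, positive at $0$, and non-negative at $t_0$. It is therefore positive for $0\le t<t_0$, and the displaced tiles are convex polygons with the same corners.

Extend $\Psi_t$ affinely over a triangulation of the tiles. By continuity in $t$, the angles at each vertex still add up to $2\pi$, so $\Psi_t$ is a local homeomorphism. It is at bounded distance from the identity, hence proper, and thus a homeomorphism of the plane.

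The new tiling satisfies (6) with positive weights. It therefore belongs to a quasipolyhedral function $f_t$, and $\operatorname{epi}f_t$ is a copy of $\operatorname{epi}f$.

Suppose that this copy is induced by an affine map, for some $t\in(0,t_0)$. Comparing first coordinates gives $g(v)=l(v)+cf(v)$ at all the vertices, with $l$ affine and $c\in\mathbb R$. The function $l+cf$ is affine on each tile, so it is bounded on $\mathbb R^2$. Being convex or concave, it is constant. This contradicts (7). ■

**Corollary 7.1** *No co-finite convex function $h:\mathbb R^2\to\mathbb R$ is at finite uniform distance from a rigid function. In particular, Proposition 5.2 fails for $n=2$.*

*Proof.* A quasipolyhedral function at finite uniform distance from $h$ is co-finite. Its graph contains no half-line, so the proper faces of its epigraph are bounded, and Proposition 7.1 applies. ■
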